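# Learning Communicating Automata without Channel Bounds

Claude

*Autonomous unpublished manuscript*

***Index Terms*—Message sequence charts, communicating finite-state machines, query learning, unbounded channels, necklace splitting**

***Abstract*—This paper determines on which networks communicating automata can be learned efficiently from message sequence charts (MSCs) when no bound on the channels is assumed. The processes are deterministic and use no control messages. Under a standard cryptographic assumption, polynomial-time learning is possible exactly on the networks without a jumping cycle. The positive half is unconditional. If such a network has no directed cycle, or only one undirected cycle, then the number of equivalence queries is polynomial in the number of local states alone, and the teacher needs to check hypotheses only on MSCs of polynomial size. The proof combines linear algebra with necklace splitting. Under the same assumption, this stronger guarantee fails for three fully connected processes with a single kind of message, although that network is learnable in polynomial time.**

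## I. Introduction

A message sequence chart (MSC) describes one execution of a distributed system, and a communicating finite-state machine (CFM) describes the system itself. Bollig, Katoen, Kern and Leucker [4] showed how to get from the former to the latter by learning: a teacher classifies MSCs and answers incorrect hypotheses with counterexamples. Their method assumes a channel bound $B$ and applies Angluin's algorithm [1] to an automaton whose states include the channel contents. The resulting complexity bounds are at least exponential in $B$. In their study of the alternating bit protocol, raising $B$ from 1 to 3 raises the number of membership queries from 697 to 19,252.

Yet the channels are the one part of the system that the learner knows beforehand. We ask when it can avoid paying for them: *on which networks can CFMs be learned in polynomial time, with no channel bound at all?* The difficulty is that the teacher classifies complete MSCs only. A process cannot be tested alone, because each of its actions must be matched by a partner that is also unknown.

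We consider the deterministic weak CFMs of [4] on a fixed network. The answer depends on which channels carry data and which carry a single kind of message, such as an acknowledgment. The obstruction turns out to be the *jumping cycle*, introduced by Clemente, Herbreteau and Sutre [5] in the study of reachability. The contributions are as follows.

(i) Every network without a jumping cycle has a learner that is polynomial in the number of local states and the size of the counterexamples (Theorem 2).

(ii) If the network moreover has no directed cycle, or only one undirected cycle, then the number of equivalence queries has a polynomial bound that is independent of the counterexamples (Theorem 3). It suffices to check hypotheses on MSCs of polynomial size (Theorem 4).

(iii) No network with a jumping cycle has a polynomial learner (Theorem 5).

(iv) On some networks covered by (i), the query bound in (ii) is unattainable (Theorem 6).

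Items (iii) and (iv) assume that pseudorandom functions with small branching programs exist, and they hold for every efficiently evaluable form of hypothesis. As in the complexity analysis of [4], our hypotheses are global devices rather than CFMs. In case (ii), a smallest CFM can afterwards be extracted with an NP oracle, without consulting the teacher.

*Organization.* Section II gives the definitions and encodes MSCs as words. Section III provides grammars for these words, and Section IV presents the learning algorithm. Section V shows that small scenarios suffice. Section VI proves the lower bounds, and Section VII applies the results to common networks. Related work and open questions come last.

## II. MSCs, Communicating Automata, and Learners

### A. Architectures and Machines

An *architecture* $\mathcal T$ is a finite directed graph without self-loops, possibly with parallel edges. Its vertices form the set $Proc$ of *processes*, and its edges are *channels*. Each channel $c$ has a finite nonempty set $Msg_c$ of messages. It is a *signal channel* if $|Msg_c|=1$, and a *data channel* otherwise. If $c$ leads from $p$ to $q$ and $a\in Msg_c$, then $!(c,a)$ is an action of $p$ and $?(c,a)$ is an action of $q$. The architecture is fixed, so constants and degrees of polynomials may depend on it.

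**Definition 1 (MSC)** *An MSC is a tuple $M=(M_p)_{p\in Proc}$, where $M_p$ is a word of actions of $p$, such that*

- *on each channel, the sequence of messages sent equals the sequence received, and*
- *the graph on the positions (events) that links consecutive events of each process, and links the $i$-th send on each channel to the $i$-th receive, is acyclic.*

*The size $|M|$ is the number of events.*

**Definition 2 (CFM)** *A CFM is a tuple $(\mathcal A_p)_{p\in Proc}$, where $\mathcal A_p$ is a deterministic, possibly partial, finite automaton over the actions of $p$. It accepts an MSC $M$ if every $\mathcal A_p$ accepts $M_p$.*

These are the deterministic weak CFMs of [4]. For the CFM to be learned, called the *target*, let $n$ be the sum and $N\le n^{|Proc|}$ the product of the numbers of local states.

### B. Learners

A *membership query* asks whether the target accepts a given MSC. An *equivalence query* submits a *classifier*, that is, a string that a fixed polynomial-time algorithm evaluates on MSCs. The teacher approves the classifier if it agrees with the target on all MSCs, and otherwise returns an arbitrary counterexample.

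**Definition 3 (Polynomial and frugal learners)** *A learner is a deterministic algorithm that, for every target and teacher, stops and returns an approved classifier. It is* polynomial *if its running time is at every moment bounded by a polynomial in $n$ and the size $m$ of the largest counterexample so far. A polynomial learner is* frugal *if the number of its equivalence queries is bounded by a polynomial in $n$ alone.*

Angluin's learner for finite automata is frugal in this sense.

### C. Jumping Cycles

Let $F$ be a set of data channels. We write $\mathcal T/F$ for the undirected multigraph whose vertices are the strongly connected components of $\mathcal T\setminus F$ and whose edges are the channels in $F$. In undirected multigraphs, loops and pairs of parallel edges count as cycles.

**Definition 4 (Jumping cycle, cf. [5])** *A jumping cycle is a nonempty set $F$ of data channels that forms one simple cycle in $\mathcal T/F$. An architecture without jumping cycles is* tame.

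**Lemma 1** *If $\mathcal T$ is tame, then $\mathcal T/F$ is a forest for every set $F$ of data channels.*

*Proof:* Suppose not. Take a minimal $F$ for which $\mathcal T/F$ contains a simple cycle $F'\subseteq F$. The components of $\mathcal T\setminus F'$ are unions of those of $\mathcal T\setminus F$. Thus $F'$ is a closed walk without repeated edges in $\mathcal T/F'$, and it contains a cycle there. By minimality $F'=F$, so $F$ is a jumping cycle. ■

### D. Schedules

A channel is *inner* if it lies on a directed cycle of $\mathcal T$, and *outer* otherwise. Let $k$ be the number of signal channels. Let $\Sigma$ consist of letters $!c$ and $?c$ for each signal channel $c$, and a letter $(c,a)$ for each data channel $c$ and each $a\in Msg_c$. The letter $(c,a)$ stands for a send together with its receive. A word $w\in\Sigma^*$ thus projects to a tuple $M(w)$ of local words.

The *effect* $h(w)\in\mathbb Z^k$ has coordinates $h(w)_c=|w|_{!c}-|w|_{?c}$. The set of *schedules* is
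$$D=\{w\in\Sigma^*\mid h(w)=0,\ \ h(u)_c\ge0\text{ for all prefixes }u\text{ of }w\text{ and all inner signal channels }c\}.$$
Outer coordinates may become negative, so a schedule need not be a linearization.

**Lemma 2** *If $\mathcal T$ is tame, then $\{M(w)\mid w\in D\}$ is the set of all MSCs.*

*Proof:* Let $w\in D$. The messages sent and received in $M(w)$ agree. Order the events as in $w$, putting the send first within each data letter. All process edges and all messages on inner channels then point forward. A causal cycle could use inner channels only, so $M(w)$ is an MSC.

Conversely, let $M$ be an MSC. Form a graph on its events with

- a *process edge* from each event to every later event of its process,
- an edge from send to receive for each inner signal message, and
- edges in both directions for each data message, of which the edge from receive to send is called *backward*.

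Call a closed walk *bad* if it uses a process edge. If there is no bad walk, the strongly connected components of this graph are the single signal events and the data messages. A topological order of them is the required schedule.

Suppose that a bad walk exists. Choose one with the fewest backward edges, and among these a shortest one. It is a simple cycle, and it has a backward edge because $M$ is acyclic.

We claim that a channel crossed backward is crossed only once. A simple bad cycle cannot cross the same message twice. So suppose it crosses two messages $(s,r)$ and $(s',r')$ of one channel, with $s$ before $s'$ and hence $r$ before $r'$. If it uses $r'\to s'$, take its part from $s'$ to $s$ and add the process edge $s\to s'$. If it uses $r\to s$, take its part from $r'$ to $r$ and add $r\to r'$. Either way we get a bad walk with fewer backward edges. This proves the claim.

By Lemma 1, the outer data channels form a forest on the components of $\mathcal T$. A closed walk in a forest crosses each of its edges in both directions. By the claim, our cycle therefore stays within one component of $\mathcal T$.

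Call a sequence of distinct data channels $c_1,\dots,c_e$ in one component a *crown* if, writing $c_i:p_i\to q_i$ and $F=\{c_1,\dots,c_e\}$, each $p_i$ reaches $q_{i+1}$ in $\mathcal T\setminus F$. Here $e\geq1$, and indices are taken modulo $e$. The channels crossed backward form a crown.

Take a shortest crown and fix $i$. Follow a directed path in $\mathcal T$ from $q_{i+1}$ to $p_i$ until it first meets some $p_j$. This part avoids $F$, so $p_i$ reaches $q_{j+1}$ in $\mathcal T\setminus F$. If $j\ne i$, then $c_{j+1},\dots,c_i$ is a shorter crown. Hence $j=i$, and $p_i$ and $q_{i+1}$ lie in the same component of $\mathcal T\setminus F$. Since this holds for all $i$, the graph $\mathcal T/F$ contains a cycle. This contradicts Lemma 1. ■

These proofs do not use that data channels have two messages. We may therefore declare signal channels to be data channels, provided that the architecture stays tame.

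For $w\in D$, let $f(w)\in\mathbb F_2$ be 1 iff the target accepts $M(w)$. One membership query yields $f(w)$. The product of the local automata is an $N$-state deterministic automaton over $\Sigma$ that computes $f$ on $D$. Let $\mu(u)\in\mathbb F_2^{N\times N}$ be its transition matrix for a word $u$.

For a tuple $x=(x_1,\dots,x_r)$ of words, put $\mu(x)=\mu(x_1)\otimes\dots\otimes\mu(x_r)$. This is a vector of dimension $N^{2r}$. The length and the effect of a tuple are the sums over its components. Since matrix multiplication is multilinear, we have:

(L) If a tuple $E[x]$ is built by concatenation from fixed words and the components of $x$, each used exactly once, then $\mu(E[x])$ is a linear function of $\mu(x)$.

## III. Grammars for Schedules

The learner will build its queries with a grammar, so that they always belong to $D$.

**Definition 5 (Grammar)** *A grammar has a set of* types. *Each type $\tau$ comes with a set $X_\tau$ of $r_\tau$-tuples of words, called* pieces. *The pieces of the* root *type are the words in $D$. A* rule *is a map $g:X_{\tau_1}\times\dots\times X_{\tau_j}\to X_\tau$, with $0\le j\le3$, that builds its result by a fixed pattern of concatenation from letters and the components of its arguments, using each component exactly once. Every piece must be the value of a well-typed term over the rules.*

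A *context* $C$ of type $\tau$ is the value of a root term with one hole of type $\tau$. It acts on pieces by
$$C[x]=u_0\,x_{\sigma(1)}\,u_1\cdots x_{\sigma(r)}\,u_r\in D,$$
for a permutation $\sigma$ and words $u_0,\dots,u_r$. Its length is that of $(u_0,\dots,u_r)$. The trivial context of root type is $\square$.

We use three grammars. In each of them, the arities $r_\tau$ and the number of letters in a rule are bounded. The arity and effect of a piece determine its type. For given argument types, there are boundedly many rules, and they are easily listed.

### A. The Counter Grammar

This grammar applies to every tame architecture. Its types are the vectors $z\in\mathbb Z^k$ whose inner coordinates are nonnegative. The set $X_z$ consists of the words of effect $z$ all of whose prefixes have nonnegative inner coordinates. The rules are the constant $\epsilon$ and the maps $x\mapsto xa$ from $X_z$ to $X_{z+h(a)}$, whenever both are types. The root type is $0$.

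### B. The Dyck Grammar

Call $\mathcal T$ *acyclic* if it has no directed cycle, and *unicyclic* if it has exactly one undirected cycle. Suppose that $\mathcal T$ is tame and unicyclic, and that its cycle is directed. The cycle contains a signal channel $c$. Declare all other channels to be data channels.

The architecture stays tame. Indeed, if $F$ meets the cycle, then $\mathcal T\setminus F$ has only trivial components, and $F$ is a forest because $c\notin F$. Otherwise $F$ consists of bridges.

Now $D$ is a Dyck language with neutral letters. We use a single type. The rules are the constant $\epsilon$, a constant for each data letter, $(x,y)\mapsto xy$, and $x\mapsto\,!c\;x\;?c$. Every pair $(u,v)$ with $uv\in D$ is a context, as one sees by parsing the hole as a neutral letter.

### C. The Necklace Grammar

Suppose that $\mathcal T$ is tame and acyclic, so that $D=h^{-1}(0)$. This language is not context-free for $k\ge2$. Following Ho [9], we obtain a finite grammar by splitting necklaces. Section V will need unequal shares, so we start from the following theorem.

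**Theorem 1 (Stromquist and Woodall [18])** *Given $\kappa$ nonatomic probability measures on an interval and $\alpha\in[0,1]$, there is a union of at most $\kappa$ subintervals that has measure $\alpha$ under each of them.*

Put $\kappa=2k+2$ and $R=4\kappa+2$. Write a tuple as a word $x_1\#\cdots\#x_r$. Colour its positions with $\kappa$ colours: one for each signal letter, one for all data letters, and one for the separator $\#$.

**Lemma 3** *For each $\alpha\in[0,1]$, there is a set $P$ of positions, forming at most $\kappa$ intervals, whose vector of colour counts is within $\ell_1$-distance $\kappa$ of $\alpha$ times that of the whole word.*

*Proof:* Represent position $i$ by $[i-1,i]$. Apply Theorem 1 to the normalized Lebesgue measures of the colours that occur. Round each endpoint to a nearest integer. This changes the set by total measure at most $\kappa$. ■

The types of the necklace grammar are the pairs $(r,z)$ with $1\le r\le R$ and $\|z\|_\infty\le2\kappa$. The pieces of type $(r,z)$ are all $r$-tuples of effect $z$, and the root type is $(1,0)$. Every piece of length at most $2\kappa$ is a constant. The other rules are all type-correct concatenation patterns with two or three arguments and no letters. The next lemma shows that this is a grammar.

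**Lemma 4** *Every piece is the value of a term. For each type $(r,z)$, every permutation $\sigma$ and every tuple $(u_0,\dots,u_r)$ of effect $-z$ define a context of that type.*

*Proof:* Consider a tuple with at most $R+1$ components, length $\ell$, and effect of norm at most $2\kappa$. Apply Lemma 3 with $\alpha=1/2$. Both $P$ and its complement consist of at most $\kappa+1$ intervals and contain at most $R/2+\kappa$ separators. Cutting at the separators turns each into a tuple with at most $R/2+2\kappa+1=R$ components. An empty share is read as $(\epsilon)$.

Each share has effect of norm at most $\kappa+\kappa$ and length at most $\ell/2+\kappa$. So the given tuple is a concatenation of two pieces, and both are shorter if $\ell>2\kappa$. The first statement follows by induction. For the second, split $(u_0,\dots,u_r)$ in this way and combine the two pieces with the hole by a ternary rule. ■

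## IV. Learning CFMs with Unbounded Channels

Fix one of the three grammars. We learn $f$ as a linear function on terms, in the manner of [3, 8, 10]. Rules, contexts and $f$ are extended multilinearly to formal $\mathbb F_2$-combinations of pieces.

For each type $\tau$, the learner keeps a *table* of pieces $b_1,\dots,b_d$ and contexts $C_1,\dots,C_d$ such that the matrix $(f(C_j[b_i]))_{i,j}$ is invertible. Here $d=d_\tau$ is initially 0. By (L),
$$d_\tau\le N^{2r_\tau}.\tag{1}$$

For $x\in X_\tau$, let $\pi(x)$ be the unique combination of the $b_i$ with $f(C_j[\pi(x)])=f(C_j[x])$ for all $j$. It can be computed with membership queries. We extend $\pi$ linearly.

A *defect* is a pair of a piece $x$ and a context $C$ of the same type with $f(C[\pi(x)])\ne f(C[x])$. Adding a defect to its table preserves invertibility: subtracting the combination $\pi(x)$ of old rows from the new row leaves $(0,\dots,0,1)$.

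The *hypothesis* $H$ maps terms to combinations of stored pieces:
$$H(g(t_1,\dots,t_j))=\pi\bigl(g(H(t_1),\dots,H(t_j))\bigr).$$
The *output* of a root term $t$ is $f(H(t))$. To describe $H$ and its outputs, it suffices to list $f$ on the stored root pieces and $\pi\circ g$ on tuples of stored pieces. This description has polynomial size in the tables and can be evaluated without further queries.

A *parse* of an MSC $M$ is a root term whose value $w$ satisfies $M(w)=M$. By Lemma 2, every MSC has a parse. The classifier $H^\exists$ accepts $M$ if some parse has output 1, and $H^\forall$ accepts $M$ if all parses do. Terms are stored with shared subterms.

**Lemma 5** *Given $H$, $M$ and $b\in\mathbb F_2$, one can decide in polynomial time whether $M$ has a parse with output $b$, and find one if it does.*

*Proof:* The *shadow* of a term with value $(x_1,\dots,x_r)$ is $(M(x_1),\dots,M(x_r))$. It determines the type. The shadow of $g(t_1,\dots,t_j)$ depends only on $g$ and the shadows of the $t_i$.

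Call a shadow *relevant* if its local words are factors of the corresponding words $M_p$ and have total length at most $|M|$. There are polynomially many relevant shadows, and every subterm of a parse has one.

For each relevant shadow, collect terms $t$ whose vectors $(1,H(t))$ are linearly independent. Starting from nothing, apply rules to the collected terms. Keep a result whenever its shadow is relevant and its vector enlarges the span for that shadow. This ends after polynomially many additions.

The vector of $g(t_1,\dots,t_j)$ is multilinear in the vectors of the $t_i$. By induction on terms, the collected parses therefore span the vectors of all parses. Having output $1-b$ is a homogeneous linear condition on $(1,H(t))$. So if any parse has output $b$, a collected one does. ■

**Lemma 6** *From a root term $t$ with value $w$ and output different from $f(w)$, a defect $(x,C)$ can be found in polynomial time. The piece $x$ is the value of a subterm of $t$. The context $C$ is $\square$ or is longer than some stored context by at most $2\ell+O(1)$, where $\ell$ bounds the lengths of $w$ and of the stored pieces.*

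*Proof:* If $H(t)=\pi(w)$, then $(w,\square)$ is a defect. Otherwise, take a minimal subterm $g(t_1,\dots,t_j)$ on which $H$ differs from $\pi$ applied to its value. Let $x_i$ be the value of $t_i$, so that $H(t_i)=\pi(x_i)$. For some stored context $C'$,
$$f(C'[g(\pi x_1,\dots,\pi x_j)])\ne f(C'[g(x_1,\dots,x_j)]).$$
Replace the $x_i$ by $\pi x_i$ one at a time, from left to right. The value changes at some index $i$. After expanding $\pi x_1,\dots,\pi x_{i-1}$, it still changes for some choice of stored pieces $b'_1,\dots,b'_{i-1}$ in their places. Then $x_i$ and
$$C=C'[g(b'_1,\dots,b'_{i-1},\square,x_{i+1},\dots,x_j)]$$
form a defect. ■

TABLE I. THE LEARNING ALGORITHM

```
LEARN:
1  start with empty tables
2  loop
3     compute H by membership queries
4     submit H∃ and H∀ as equivalence queries
5     if both are approved then return H∃
6     let M be a counterexample to one of them
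7     find a parse of M with the wrong output      (Lemma 5)
8     find a defect and add it to its table        (Lemma 6)
```

The algorithm is given in Table I. A counterexample to either classifier has a parse with the wrong output, so every round but the last adds a row to some table. Stored pieces have length at most $m$. After $i$ rounds, stored contexts have length $O(i(m+1))$. Hence $i$ rounds take time polynomial in $i$ and $m$.

**Theorem 2** *Every tame architecture has a polynomial learner.*

*Proof:* Use the counter grammar. Only types in $[-m,m]^k$ have nonempty tables. By (1), the number of rounds is at every moment at most $N^2(2m+1)^k+1$. This gives the time bound.

It remains to ensure termination against a teacher whose counterexamples keep growing. In round $i$, also submit the CFM encoded by the $i$-th binary string, if there is one, and stop if it is approved. ■

The enumeration serves only to ensure termination. The substance of Theorem 2 is the bound on the number of rounds, and Theorem 6 will show that its dependence on $m$ cannot be removed in general. With a finite grammar, that dependence disappears.

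**Theorem 3** *Every tame architecture that is acyclic or unicyclic has a frugal learner. It makes $O(N^{16k+20})$ equivalence queries in the acyclic case, and at most $2N^2+2$ if the unique cycle is directed.*

*Proof:* The necklace grammar has a constant number of types, each of arity at most $R=8k+10$. The Dyck grammar has one type, of arity 1. Apply (1). ■

## V. Learning from Small Scenarios

A real teacher cannot inspect all MSCs. We now show that, on the architectures of Theorem 3, correctness on small MSCs implies correctness on all of them.

Let $X$ be a set of tuples of equal arity. Call $x\in X$ *irreducible* if $\mu(x)$ is not in the span of the vectors $\mu(x')$ of shorter tuples $x'\in X$. By induction on length, the irreducible tuples span $\mu(X)$.

**Lemma 7** *Let $x\in X$ be irreducible. Suppose that $x=E_1[y_1]=\dots=E_T[y_T]$, where the $E_j$ are as in (L), the $y_i$ are $s$-tuples of pairwise different lengths, and $E_j[y_i]\in X$ for all $i,j$. Then $T\le N^{2s}$.*

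*Proof:* Choose a linear form $\varphi$ that is 1 on $\mu(x)$ and 0 on $\mu(x')$ for all shorter $x'\in X$. Order the $y_i$ by increasing length. The matrix with entries $\varphi(\mu(E_j[y_i]))$ has ones on the diagonal and zeros for $i<j$, so its rank is $T$. By (L), its rank is at most $N^{2s}$. ■

**Lemma 8** *For the necklace and Dyck grammars, there is a polynomial $L$ with the following property. For every type, the matrix $(f(C[x]))_{x,C}$ keeps its rank when restricted to pieces and contexts of length at most $L(N)$.*

*Proof:* An entry is linear in $\mu(x)$. For fixed $\sigma$, it is also linear in $\mu(u_0,\dots,u_r)$. It therefore suffices to bound the length of irreducible tuples when $X$ is the set of pieces of a type, or the set of its contexts with a fixed $\sigma$.

*Necklace grammar.* By Lemma 4, $X$ is the set of all tuples of some arity at most $R+1$ and some effect $z$ with $\|z\|_\infty\le2\kappa$. Let $x\in X$ be irreducible of length $\ell>0$. For each integer $i$ with $0\le i\le\ell/(2\kappa+1)$, apply Lemma 3 with $\alpha=i(2\kappa+1)/\ell$. Cutting $P$ at the separators and padding with empty words gives a tuple $y_i$ of $s=\kappa+R$ disjoint factors of $x$.

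The length of $y_i$ is within $\kappa$ of $i(2\kappa+1)$, so these lengths are distinct. The effect of $y_i$ lies in $[-3\kappa,3\kappa]^k$. Tuples with equal effects can be substituted for one another without leaving $X$. Lemma 7, applied to each effect, gives
$$\ell\le(2\kappa+1)(6\kappa+1)^kN^{2s}.$$

*Dyck grammar.* Let $(u,v)$ be an irreducible context. Prefixes of $u$ with equal effects can be substituted for one another, and so can suffixes of $v$. By Lemma 7, each counter value occurs at most $2N^2$ times along $uv$.

If the counter reaches the value $e$, then $uv$ has $e$ strictly nested factors in $D$. Those lying within $u$ or within $v$ can be substituted for one another. So can those that straddle the hole, regarded as pairs. Thus $e\le N^2+N^4$, and $|uv|\le2N^2(N^4+N^2+1)$. The same argument without a hole applies to pieces. ■

**Theorem 4** *Let $\mathcal T$ be tame and acyclic or unicyclic, and let $\ell\ge4L(N)$. Suppose that the teacher considers only MSCs of size at most $\ell$ when answering equivalence queries. Then* LEARN *stops in time polynomial in $n$ and $\ell$, and its result is correct on all MSCs.*

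*Proof:* All counterexamples are genuine, so the time analysis is unchanged. At the end, both classifiers are correct on MSCs of size at most $\ell$. A letter stands for at most two events. Hence every root term whose value has length at most $2L(N)$ has the correct output.

Fix a type $\tau$, and choose a term for each piece and each context of length at most $L(N)$. If $t$ is the term for such a piece $x$, and $C$ is such a context, then $f(C[x])$ is the output of $C[t]$. This output is linear in $H(t)$. So the restricted matrix of Lemma 8 has rank at most $d_\tau$, and therefore the full matrix does too.

Thus no table can be enlarged, and no defect exists. By Lemma 6, every root term has the correct output. ■

**Corollary 1** *In the setting of Theorem 4, a smallest CFM equivalent to the target can be computed from the final hypothesis in polynomial time with an NP oracle.*

*Proof:* Let $\mathcal A'$ be a candidate CFM with matrices $\mu'$. For each of the finitely many types, compute the span of the vectors $(H(t),\mu'(x))$, where $t$ ranges over terms and $x$ is the value of $t$. Saturation as in Lemma 5 does this in polynomial time. The candidate is correct iff its output and that of $H$ agree on the root span. So the existence of a correct CFM of a given size is an NP question. ■

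## VI. Lower Bounds

The results of this section rest on the following assumption.

**Assumption (PRF)** *There is a polynomial $S$ and, for each $\lambda$, a distribution on functions $\Phi:\{0,1\}^\lambda\to\{0,1\}$ with branching programs of at most $S=S(\lambda)$ nodes, such that no probabilistic polynomial-time oracle algorithm distinguishes $\Phi$ from a uniformly random function with non-negligible advantage.*

Pseudorandom functions in $\mathsf{NC}^1$ suffice. These exist under the decisional Diffie–Hellman assumption, and also if factoring Blum integers is hard [14].

### A. Agreeing on a Bit without Data

Let $K$ be a set of at least two processes, strongly connected by a set $E$ of channels between them. Only one message of each channel will be used. For each channel $e:p\to q$ in $E$, fix a simple directed cycle in $E$ through $e$.

Suppose that each process holds a bit. In the *test* for $e$, every process on this cycle sends once and receives once along the cycle. A process that sends first is an *initiator*. Process $p$ is an initiator iff its bit is 0, process $q$ is one iff its bit is 1, and no other process is.

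A *vote* consists of all tests in a fixed order. Let $\beta_p(b)$ be the local word of $p$ in a vote when its bit is $b$. The words $\beta_p(0)$ and $\beta_p(1)$ are different and have equal length.

**Lemma 9** *The tuple $(\beta_p(b_p))_{p\in K}$ is an MSC iff all the $b_p$ are equal. If they are equal and $E$ is a simple cycle, then for all $p\ne q$ in $K$, some event of $p$ causally precedes some event of $q$.*

*Proof:* Messages are matched within their own test, and a test has a causal cycle iff it has no initiator. The test for $p\to q$ thus requires exactly that $b_p\le b_q$. Strong connectivity gives the first statement. Under the conditions of the second, each process is the only initiator of some test, and its send there precedes the events of all other processes in that test. ■

### B. Architectures with a Jumping Cycle

**Theorem 5** *Under (PRF), an architecture with a jumping cycle has no polynomial learner.*

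*Proof:* Let $F=\{c_1,\dots,c_r\}$ be a jumping cycle. Let $K_1,\dots,K_r$ be the components of $\mathcal T\setminus F$ on it, numbered so that $c_i$ joins $K_i$ and $K_{i+1}$ in either direction, with indices modulo $r$. Name two messages of each $c_i$ as 0 and 1. Put $J=\lambda S$.

*The target.* Processes outside the $K_i$ accept only $\epsilon$. Each process in a $K_i$ performs $J$ steps. In step $j$, it chooses a bit $b$ and does the following.

1) If $|K_i|>1$, it takes part with bit $b$ in a vote of $K_i$, over channels outside $F$.
2) It sends or receives $b$ on each of $c_1,\dots,c_{r-1}$ of which it is an endpoint, in this order.
3) If it is the source of $c_r$ and $j\le J-\lambda$, it sends $b$ on $c_r$. If it is the destination of $c_r$ and $j>\lambda$, it receives $b$ on $c_r$.

The local word of a step determines $b$. If $K_i$ is a singleton, this holds because $r\geq 2$ and the process acts in item 2). So a deterministic automaton with $O(J)$ states performs these steps.

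Consider an accepted MSC. Lemma 9 and the channels $c_1,\dots,c_{r-1}$ force all participants to choose the same word $y\in\{0,1\}^J$. The channel $c_r$ forces $y_j=y_{j+\lambda}$. Hence $y=x^S$ for some $x\in\{0,1\}^\lambda$. Conversely, each $x$ gives an MSC $M_x$ of size $O(J)$. To linearize it, proceed step by step, with the votes first and the events on $c_1,\dots,c_r$ afterwards, in this order.

Finally, let one participant make one move of the branching program for $\Phi$ on each copy of $x$, and accept only if the result is 1. The resulting CFM has polynomial size and accepts $\{M_x\mid\Phi(x)=1\}$.

*The distinguisher.* Suppose that a polynomial learner exists. On these targets, with counterexamples of the form $M_x$, its time is bounded by a polynomial $T(\lambda)$. Given an oracle $\gamma$, simulate the learner for $T$ steps. Answer a membership query for $M_x$ by $\gamma(x)$, and reject all other MSCs.

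At an equivalence query, take $\lambda$ strings $x$ not yet submitted to $\gamma$. If the classifier's verdict on one of these $M_x$ differs from $\gamma(x)$, return that MSC. Otherwise stop with output 1. If the simulation ends in any other way, output 0.

If $\gamma=\Phi$, all answers are legal. The learner can neither exceed $T$ steps nor stop without approval, so the output is 1. If $\gamma$ is uniformly random, the output is 1 with probability at most $T2^{-\lambda}$. This contradicts (PRF). ■

*A note on bounded channels.* Take two processes with a data channel in each direction. Let $p$ send $\lambda$ arbitrary bits $x$, and let $q$ echo the first $\lambda S$ bits it receives. Process $p$ resends each returning bit until it has sent $x^S$. It then collects the remaining echoes and sends $\Phi(x)$, which $q$ receives. Every partial run extends to an accepting one, and no channel holds more than $\lambda$ messages.

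The same distinguisher applies, with a membership query answered by comparing the last bit with $\gamma(x)$. Under (PRF), the deterministic, universally $B$-bounded, deadlock-free weak CFMs of [4, Theorem 8] thus cannot be learned in time polynomial in $n$, $m$ and $B$.

### C. Polynomial but not Frugal

**Theorem 6** *Suppose that $\mathcal T$ contains a simple directed cycle and three further channels whose endpoints lie on that cycle. Under (PRF), $\mathcal T$ has no frugal learner.*

*Proof:* Call the further channels $X$, $Y$ and $W$, and use one message on each. Put $J=\lambda S$.

*The target.* Processes off the cycle accept only $\epsilon$. Each process on the cycle reads a control word made of blocks
$$1^{v_0}0,\quad 1^{v_1}0,\quad\dots,\quad 1^{v_J}0,$$
with an extra bit $y_j$ after block $jS$ for $1\le j\le\lambda$. Each letter is executed as a *step*, consisting of a vote on that letter along the cycle, followed by the process's share of these operations:

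- For a letter 1 of block 0: one send on $X$ and $J$ sends on $W$.
- For a letter 1 of block $i\ge1$: one receive on $W$, and one receive on $X$ if $i$ is odd or on $Y$ if $i$ is even. If $i<J$, there is also one send on the other of $X$ and $Y$.

Other letters have no operations.

In an accepted MSC, the message counts on the cycle force equal numbers of votes. By Lemma 9, all processes read the same control word. By the second part of that lemma, a receive cannot be matched with a send of a later step. So after each step, each of $X$, $Y$ and $W$ has had at least as many sends as receives.

At the start of each block $i\ge1$, the channels $X$ and $Y$ together hold $v_0$ messages. Thus $v_i\le v_0$. Since $W$ ends empty, $v_1+\dots+v_J=Jv_0$. Hence all the $v_i$ equal one number $v$. Conversely, every $v\in\mathbb N$ and $y\in\{0,1\}^\lambda$ give an MSC $M_{v,y}$ of size $\Theta(J(v+1))$.

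For large $\lambda$, let $\langle v,j\rangle\in\{0,1\}^\lambda$ list the truth values of $v\equiv e\pmod q$ for $0\le e<q\le\lambda^{1/3}$, followed by $j$ in binary and by zeros. Since $\operatorname{lcm}(1,\dots,q)\ge2^{q-1}$, this encoding is injective on every polynomial range of $v$ once $\lambda$ is large enough.

One process evaluates $\Phi(\langle v,j\rangle)$ during blocks $(j-1)S+1,\dots,jS$. It makes one move of the branching program per block, counting the letters 1 modulo the $q$ needed at the current node. It accepts only if each result equals $y_j$. The CFM has size polynomial in $\lambda$ and accepts
$$\{M_{v,y(v)}\mid v\in\mathbb N\},\qquad y(v)_j=\Phi(\langle v,j\rangle).$$

*The distinguisher.* Suppose that a frugal learner makes at most $Q(\lambda)$ equivalence queries on these targets, where $Q$ is a polynomial. We shall return only counterexamples $M_{v,y}$ with $v<\lambda Q$. The running time is then bounded by a polynomial $T\ge\lambda Q$, and every queried $M_{v,y}$ has $v\le T$.

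Given an oracle $\gamma$, define $y(v)$ with $\gamma$ in place of $\Phi$, and answer membership queries accordingly. At the $i$-th equivalence query, *open* the values $v$ with $(i-1)\lambda\le v<i\lambda$. For each of them, draw a uniform $y'(v)$ and test the classifier on $M_{v,y(v)}$ and $M_{v,y'(v)}$. Return a misclassified MSC if there is one, and otherwise stop with output 1. Output 0 if the learner stops or exceeds either bound. For $\gamma=\Phi$, the output is always 1.

For random $\gamma$, the strings $y(v)$ with $v\le T$ are independent and uniform. Consider the modified experiment that rejects all membership queries about unopened values. There, the learner's view is independent of $y(v)$ until $v$ is opened. So the two experiments differ with probability at most $T2^{-\lambda}$.

In the modified experiment, suppose that the classifier accepts a fraction $a$ of the MSCs $M_{v,y}$ for a newly opened $v$. It passes both tests for $v$ with probability at most $a(1-a)+2^{-\lambda}\le1/2$. These events are independent for the $\lambda$ newly opened values. Altogether, the output is 1 with probability at most $(T+Q)2^{-\lambda}$. This contradicts (PRF). ■

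## VII. Case Studies

Theorems 2 and 5 together answer the question of the introduction.

**Corollary 2** *Under (PRF), an architecture has a polynomial learner iff it has no jumping cycle.*

For three common families, frugal learnability is settled as well; see Table II. In an acyclic architecture, a jumping cycle is just an undirected cycle of data channels. A directed ring has a jumping cycle iff all its channels carry data. A complete network of at least three processes stays strongly connected when one channel is removed, so any data channel is a jumping cycle by itself. Such a network also contains a directed triangle and its three reverse channels, so Theorem 6 applies.

TABLE II. LEARNABILITY BY ARCHITECTURE (NEGATIVE ENTRIES ASSUME PRF)

| Architecture | Channels | Learnability |
|---|---|---|
| acyclic | data channels form a forest | frugal |
| acyclic | otherwise | not polynomial |
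| directed ring | some signal channel | frugal |
| directed ring | data channels only | not polynomial |
| complete, at least 3 processes | signal channels only | polynomial, not frugal |
| complete, at least 3 processes | some data channel | not polynomial |

*Alternating bit protocol.* In [4], the producer sends the messages 0 and 1, and the consumer returns a single kind of acknowledgment. This is a ring with one signal channel. Every protocol on it can be learned with at most $2N^2+2$ equivalence queries, however full its channels become.

*Delayed consumer.* Let $p\to q$ carry data, and let $p\to r$ and $r\to q$ carry signals. Suppose that $p$ sends an arbitrary batch and then notifies $q$ through $r$, and that $q$ reads nothing before the notification. No channel bound suffices under any linearization, so this protocol lies outside all the learnable classes of [4]. Its architecture is tame and acyclic, and Theorems 3 and 4 apply.

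## VIII. Related Work

*Learning distributed and infinite-state systems*

The closest work is [4]. It also treats control messages and nondeterminism, and it can ensure that every hypothesis is a CFM of the desired class. It always assumes bounded channels. Muscholl and Walukiewicz [13] learn sound deterministic negotiations with polynomially many queries, and Neele and Sammartino [15] learn synchronous products compositionally. Both models are finite-state.

Mathew, Penelle and Sreejith [12] learn deterministic one-counter automata in polynomial time from shortest counterexamples. The schedules on a ring form a one-counter language, so that case of Theorem 3 is close to their result, although we allow arbitrary counterexamples. The acyclic case involves any fixed number of unbounded counters. We know of no earlier frugal learner for that case, and of no earlier classification of unbounded-channel networks by learnability.

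*Origins of the techniques*

Jumping cycles come from [5], which classifies the networks of FIFO and bag channels with decidable reachability. Lemmas 2 and 9 adapt two ideas of that work, namely merging processes along channels and synchronizing over cycles of one-message channels.

The table method is that of multiplicity word and tree automata [3, 8, 10]. Tree learners normally receive trees from the teacher, whereas our learner supplies the trees itself. Finite grammars for words of effect zero are due to Salvati [17] for $k=2$ and to Ho [9] in general. Gebhardt, Meunier and Salvati [7] obtained the optimal arity. Lemma 4 is a variant of Ho's construction. Exchange arguments for weighted automata with one counter appear in [11]; Lemma 8 handles several integer counters by using unequal necklace shares.

Theorem 5 uses the input repetition of Pitt and Warmuth [16], and it follows Angluin and Kharitonov [2] in building targets for which membership queries give no help. The use of a third counter to force complete transfers in Theorem 6 comes from lower bounds for vector addition systems [6].

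## IX. Conclusion and Future Work

For deterministic weak CFMs, efficient learning does not require bounded channels. Under (PRF), it is possible precisely when the network has no jumping cycle. On tame acyclic and unicyclic networks, polynomially many equivalence queries suffice, and they need to be checked only on scenarios of polynomial size.

Frugal learnability remains open for the connected tame architectures covered by neither Theorem 3 nor Theorem 6, such as two rings of signal channels that share one process. It is also open whether a CFM of polynomial size can be extracted without the NP oracle. Finally, the exponent in the acyclic case is large and has not been optimized, and the algorithm has not been implemented.

## References

[1] D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2):87–106, 1987.

[2] D. Angluin and M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.*, 50(2):336–355, 1995.

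[3] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3):506–530, 2000.

[4] B. Bollig, J.-P. Katoen, C. Kern, and M. Leucker. Learning communicating automata from MSCs. *IEEE TSE*, 36(3):390–408, 2010.

[5] L. Clemente, F. Herbreteau, and G. Sutre. Decidable topologies for communicating automata with FIFO and bag channels. In *CONCUR*, volume 8704 of *LNCS*, pages 281–296. Springer, 2014.

[6] W. Czerwiński, S. Lasota, R. Lazić, J. Leroux, and F. Mazowiecki. The reachability problem for Petri nets is not elementary. *J. ACM*, 68(1), 2021.

[7] K. Gebhardt, F. Meunier, and S. Salvati. $O_n$ is an $n$-MCFL. *J. Comput. Syst. Sci.*, 127:41–52, 2022.

[8] A. Habrard and J. Oncina. Learning multiplicity tree automata. In *ICGI*, volume 4201 of *LNCS*. Springer, 2006.

[9] M.-C. Ho. The word problem of $\mathbb Z^n$ is a multiple context-free language. *Groups Complex. Cryptol.*, 10(1):9–15, 2018.

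[10] I. Marušić and J. Worrell. Complexity of equivalence and learning for multiplicity tree automata. *J. Mach. Learn. Res.*, 16, 2015.

[11] P. Mathew, V. Penelle, P. Saivasan, and A. V. Sreejith. Weighted one-deterministic-counter automata. In *FSTTCS*, 2023. arXiv:2301.13456.

[12] P. Mathew, V. Penelle, and A. V. Sreejith. Learning deterministic one-counter automata in polynomial time. In *LICS*, 2025. arXiv:2503.04525.

[13] A. Muscholl and I. Walukiewicz. Active learning for sound negotiations. In *LICS*, 2022. arXiv:2110.02783.

[14] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *J. ACM*, 51(2):231–262, 2004.

[15] T. Neele and M. Sammartino. Compositional automata learning of synchronous systems. In *FASE*, 2023.

[16] L. Pitt and M. K. Warmuth. Prediction-preserving reducibility. *J. Comput. Syst. Sci.*, 41(3):430–467, 1990.

[17] S. Salvati. MIX is a 2-MCFL and the word problem in $\mathbb Z^2$ is captured by the IO and the OI hierarchies. *J. Comput. Syst. Sci.*, 81(7):1252–1277, 2015.

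[18] W. Stromquist and D. R. Woodall. Sets on which several measures agree. *J. Math. Anal. Appl.*, 108(1):241–248, 1985.
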